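# Size-Independent Event Triggering for Linear Consensus with Network-Wide Resets: A Dwell Time Is Necessary, and One Rule Always Beats Periodic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level-triggered consensus of noisy single integrators is known to cost more than periodic control at the same average rate once the network is large. We ask which local triggering rules escape this effect. We consider identical controllable linear agents with independent Brownian noise and a quadratic disagreement cost. Each event instantly resets the network to consensus and restarts all triggering rules.

First, we prove that any rule used by all agents at all network sizes $N$ loses to periodic control for infinitely many $N$, unless it enforces a positive minimum inter-event time (dwell time). A common static rule loses for all large $N$ even if it is retuned to $N$, provided that the mean inter-event time stays bounded.

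Second, for every dwell time, we construct one rule that beats periodic control on every network without using $N$ or the graph. Its relative gain is asymptotic to $\kappa(\ln N/N)^2$ with an explicit $\kappa$. To leading order and at the same rate, this gain cannot be improved by a common rule designed for the given $N$, nor by individual rules on a regular graph.

Third, for scalar integrators on regular graphs, we show that individual rules never improve on common threshold functions, and that a single threshold function is within a factor $1.103$ of the optimal decentralized cost for every $N$.

**Keywords:** Agents-based systems, Event-triggered control, Consensus, Dwell time, Optimal stopping.

## I. Introduction

For one noisy integrator, event-triggered control (ETC) attains a third of the cost of time-triggered control (TTC) at the same average rate [1]. The survey [2] notes the lack of such comparisons for multi-agent systems. Meister, Aurzada, Lifshits, and Allgöwer provided one in [3] and extended it to connected graphs in [4]. In their setup, a single-integrator agent resets the network when its local error reaches a fixed level. They found that this scheme is worse than TTC beyond a certain number of agents. In the terminology of [5], it is not *consistent*.

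Consistent consensus schemes were obtained in [6], [7] for a different information pattern, in which the controllers rely on broadcast data. For the pattern of [3], Meister and Allgöwer [8] traced the loss to the decentralized triggering condition. They asked whether a consistent decentralized rule exists and what it looks like.

We answer this question for general linear agents and under an additional requirement: the rule must not depend on the network. This matters because agents often do not know how many others there are. Our main contribution has two sides.

- A common size-independent rule without a dwell time is inconsistent for infinitely many sizes, however it uses clocks, randomization, or its history since the last event (Theorem 1). For static rules, we recover the conclusion of [3], [4] for all large sizes (Theorem 2).
- Every dwell time admits one rule that is strictly better than TTC on all networks (Theorem 3). Its gain is asymptotically the best possible among common rules, and among all decentralized schemes on regular graphs (Theorem 4).

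Dwell times are usually imposed to make a trigger implementable, see, e.g., [9]. In this setup, they are also necessary for performance.

For scalar integrators on regular graphs, we add statements that hold at each finite size. Restricting the agents to a common rule loses nothing, and the design problem is convex in the law of the inter-event time (Theorem 5). Restricting them further to a size-independent rule costs at most $10.3\%$ (Theorem 6).

Several ingredients come from elsewhere. Keeping the running cost below a periodic benchmark is the idea behind consistent policies such as [5]. Timers that let the most extreme node act first are used for relay selection in [10]. Optimality of thresholds for a single process goes back to majorization arguments as in [11]. Thresholds with a prescribed stopping law are studied in [12]–[15], and our recursion (12) is the two-sided version of the one in [13]. The additional step here is to combine the stopping laws of several agents through the Prékopa–Leindler inequality [16].

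Section II describes the model and Section III contains the results. Section IV evaluates the finite-size bounds, and Section V concludes.

## II. Setup and Problem Formulation

We consider $N\ge2$ agents on a connected undirected graph with edge set $\mathcal E$ and degrees $d_i$. They obey

$$\mathrm dx_i=(Ax_i+u_i)\,\mathrm dt+B\,\mathrm dv_i,\qquad x_i(0)=0\in\mathbb R^n,$$

where $(A,B)$ is controllable and the $v_i$ are independent standard Brownian motions. The performance measure is

$$J:=\limsup_{M\to\infty}\frac1M\int_0^M\mathbb E\Big[\sum_{\{i,j\}\in\mathcal E}|x_i(t)-x_j(t)|^2\Big]\mathrm dt .$$

As in [3], [4], an event triggered by any agent reaches the whole network without delay or loss. Impulsive inputs then move all agents to a common state. Between events, the inputs vanish.

Measuring time from the last event, we have $x_i-x_j=e_i-e_j$ with the locally measurable errors

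$$e_i(t)=\int_0^t\mathrm e^{A(t-s)}B\,\mathrm dv_i(s).$$

Let $e$ be a generic copy and let $\Sigma(t)$ be the covariance of $e(t)$. Define

$$q(t):=\operatorname{tr}\Sigma(t),\qquad \lambda(t):=\lambda_{\max}(\Sigma(t)),\qquad R(h):=\int_0^hq(t)\,\mathrm dt .$$

Then $q'(t)=\|\mathrm e^{At}B\|_F^2>0$ for $t\ge0$, and $\Sigma(t)\succ0$ for $t>0$.

A *local rule* is a stopping time $\tau\in(0,\infty]$ of the right-continuous filtration generated by one agent's error and an independent private random seed. Its *dwell time* is $\tau_{\min}:=\operatorname{ess\,inf}\tau$.

A *scheme* assigns a local rule $\tau_i$ to each agent. All rules restart afresh at each event. The inter-event times are thus independent copies of $T:=\min_i\tau_i$, and we require $h:=\mathbb E[T]<\infty$. We compare a scheme with TTC of period $h$ through

$$\rho:=J/J_{\mathrm{TT}}(h).$$

A scheme is called *balanced* if all agents use a common rule or if the graph is regular.

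**Remark 1.** The case $n=1$, $A=0$, $B=1$ is the setup of [3], [4]. A positive definite weight in the cost can be absorbed by a change of coordinates.

**Remark 2.** Local rules include time-varying thresholds as well as integral, dynamic, and stochastic triggers. Rules that carry memory across events are not covered.

## III. Main Results

We first bound the cost of an arbitrary balanced scheme. We then treat rules without and with a dwell time, and finally specialize to single integrators.

### A. Preliminaries

Let $S_i(t):=\mathbb P(\tau_i>t)$. Given that agent $i$ has stayed silent, its error has mean and variance

$$\mu_i(t):=\mathbb E[e_i(t)\mid\tau_i>t],\qquad V_i(t):=\mathbb E\big[|e_i(t)-\mu_i(t)|^2\mid\tau_i>t\big].$$

We also write

$$P:=\prod_iS_i,\qquad H:=-\ln P,\qquad \bar V:=\frac1N\sum_iV_i,\qquad W:=\int_0^\infty P\bar V\,\mathrm dt,\qquad \eta_N:=\frac{\ln N}N .$$

Products with $P(t)$ are read as zero when $P(t)=0$.

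**Fact 1.** *Every balanced scheme satisfies $\rho\ge W/R(h)$. Equality holds for a common rule.*

*Proof.* Conditionally on $\{T>t\}=\bigcap_i\{\tau_i>t\}$, the errors remain independent. The renewal-reward theorem, cf. [3, Fact 1], gives

$$hJ=\int_0^\infty P\Big(\sum_id_iV_i+\sum_{\{i,j\}\in\mathcal E}|\mu_i-\mu_j|^2\Big)\mathrm dt .$$

In particular, $hJ_{\mathrm{TT}}(h)=R(h)\sum_id_i$. For a balanced scheme, $\sum_id_iV_i=\bar V\sum_id_i$. For a common rule, the means also coincide. ∎

For a common rule, $h$ and $\rho$ therefore do not depend on the graph. We denote them by $h_N$ and $\rho_N$.

The next fact limits how much silence can reduce the variance.

**Fact 2.** *Consider a local rule and $t>0$ with $S(t)>0$. Put $a:=-\ln S(t)$.*

*(i) For $0<s\le t$,*
$$V(t)\ge q(s)\Big(1-2\sqrt{\ln\big(S(t-s)/S(t)\big)}\Big).$$

*(ii) For each $\varepsilon>0$, there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $n$, such that for all $\beta\in(0,1]$,*
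$$q(t)-V(t)\le\lambda(t)\big[(2+\varepsilon)\,a\ln(1/\beta)+C_\varepsilon(a+\beta)\big].$$

*Proof.* See Appendix A. ∎

We measure the jitter of a scheme by

$$\delta:=\mathbb E[(h-T)_+]/h=\mathbb E[(T-h)_+]/h .$$

**Lemma 1.** *For each $\bar h>0$, there are $c,C>0$, depending only on $A$, $B$, and $\bar h$, such that every balanced scheme with $h\le\bar h$ satisfies*

$$\rho-1\ge c\,\delta^2-C\eta_N^2 .$$

*Proof.* Constants may change from line to line. On $[0,2\bar h]$, we have $c\le q'\le C$. Hence $ch^2\le R(h)\le Ch^2$, and $\lambda\le q\le Ch$ on $[0,2h]$.

Put $D:=P\,(q-\bar V)$. Let $m(t):=1-P(t)$ for $t<h$ and $m(t):=P(t)$ for $t\ge h$. Since $\int_0^\infty P\,\mathrm dt=h$,

$$W-R(h)=\int_0^{2h}\big(|q(t)-q(h)|\,m(t)-D(t)\big)\mathrm dt+\int_{2h}^\infty P(t)\big(\bar V(t)-q(h)\big)\mathrm dt. \tag{1}$$

We begin with the second integral. Fact 2(i) with $s=2h$ and concavity of the square root give

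$$\bar V(t)\ge q(2h)\Big(1-2\sqrt{(H(t)-H(t-2h))/N}\Big).$$

Since $q(h)/q(2h)\le1-c$, the inequality $\bar V(t)<q(h)$ forces $P(t)\le\mathrm e^{-cN}P(t-2h)$. Therefore,

$$\int_{2h}^\infty P\,\big(\bar V-q(h)\big)\mathrm dt\ge-h\,q(h)\,\mathrm e^{-cN}. \tag{2}$$

For the first integral, note that $D=0$ if $H\in\{0,\infty\}$. Otherwise, average Fact 2(ii) over the agents with $\beta=\min(1,H)/N$ to get

$$q-\bar V\le\frac{\lambda H}N\Big[(2+\varepsilon)\big(\ln N+\ln_+(1/H)\big)+2C_\varepsilon\Big].$$

Considering $H\le1$ and $H>1$ separately shows that

$$PH\big(1+\ln_+(1/H)\big)\le C\min(P,1-P)^{3/4}\le Cm^{3/4}.$$

Thus, with a new $C_\varepsilon$,

$$D\le\lambda\big[(2+\varepsilon)\,\eta_NPH+C_\varepsilon m^{3/4}/N\big]. \tag{3}$$

Taking $\varepsilon=1$ yields $D\le Ch\eta_Nm^{3/4}$ on $[0,2h]$. For $a,b>0$ and $m\in[0,1]$, we have $am^{3/4}-bm\le a\min\{1,(a/b)^3\}$, because the left side is positive only if $m^{1/4}<a/b$. Hence

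$$D(t)-\tfrac12|q(t)-q(h)|\,m(t)\le Ch\eta_N\min\Big\{1,\Big(\frac{h\eta_N}{|t-h|}\Big)^3\Big\},\qquad t\in[0,2h]. \tag{4}$$

The integral of the right side is at most $Ch^2\eta_N^2$. The half of the first term in (1) that has not been used contributes at least

$$c\int_0^h(h-t)\,\mathbb P(T\le t)\,\mathrm dt=\tfrac c2\,\mathbb E[(h-T)_+^2]\ge\tfrac c2\,h^2\delta^2 .$$

Combining these bounds with (2), dividing by $R(h)$, and using Fact 1 proves the claim. ∎

A consistent balanced scheme can thus have a jitter of order $\ln N/N$ at most.

### B. Event-Triggered Control without Dwell Time

Without a dwell time, the event rate diverges as agents are added. The following proof shows that this requires more jitter than Lemma 1 allows.

**Theorem 1.** *Let all agents use a local rule $\tau$ that does not depend on $N$ and has $\mathbb E[\tau]<\infty$.*

*(i) If $\tau_{\min}=0$, then for every $N\ge2$,*
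$$\sum_{k=0}^\infty\sqrt{(\rho_{2^kN}-1)_+}=\infty .$$
*In particular, for each $\varepsilon>0$, there are infinitely many $N$ with $\rho_N>1+(\ln N)^{-2-\varepsilon}$.*

*(ii) If $\rho_N\le1$ for all large $N$, then $\tau_{\min}>0$ and $h_N=\tau_{\min}+\mathcal O(\ln N/N)$.*

*Proof.* Dominated convergence gives $h_N\downarrow\tau_{\min}$. Let $\delta_N$ be the jitter with $N$ agents. Lemma 1 with $\bar h=\mathbb E[\tau]$ shows that

$$\delta_N\le C\big(\sqrt{(\rho_N-1)_+}+\eta_N\big). \tag{5}$$

The inter-event time of $2N$ agents is the minimum of two independent inter-event times $T,T'$ of $N$ agents. Since $\min(T,T')\ge h_N-(h_N-T)_+-(h_N-T')_+$, we obtain

$$h_{2N}\ge h_N(1-2\delta_N). \tag{6}$$

Suppose the series in (i) converges. Then $\sum_k\delta_{2^kN}<\infty$ by (5). All $h_N$ are positive, so iterating (6) from a large index gives $\tau_{\min}>0$. This proves the divergence. The last claim in (i) follows because $\sum_kk^{-1-\varepsilon/2}<\infty$.

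In case (ii), (5) gives $\sum_k\delta_{2^kN}\le C\eta_N$ for large $N$. Then (6) yields $\tau_{\min}\ge h_N(1-2C\eta_N)$, which implies both claims. ∎

**Remark 3.** The exponent $2$ in (i) is sharp. For level-triggered integrators, the Cauchy–Schwarz argument of [3, Theorem 2] gives $W=\frac12\mathbb E[T^2]+\mathcal O(N^{-1/2})$. With [3, Lemma 1], this yields $\rho_N-1\sim\pi^2/(6\ln^2N)$.

More can be said about rules without a clock. We call a rule *static* if

$$\tau=\inf\Big\{t\ge0:\ e(t)\in\mathcal C\ \text{ or }\ \int_0^t\Lambda(e(s))\,\mathrm ds\ge\xi\Big\}.$$

Here, $\mathcal C\not\ni0$ is closed, $\Lambda\ge0$ is measurable and locally bounded, and $\xi$ is a private standard exponential variable. This covers triggering sets of any shape and memoryless stochastic triggers.

**Fact 3.** *For each $\bar h>0$, there is a $C$ such that $\Sigma(s)\preceq(s/s')^C\,\Sigma(s')$ for $0<s'\le s\le\bar h$.*

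*Proof.* See Appendix B. ∎

**Theorem 2.** *For each $\bar h>0$, there are $c>0$ and $N_0$, depending only on $A$, $B$, and $\bar h$, with the following property. Every balanced scheme of static rules with $N\ge N_0$ and $h\le\bar h$ satisfies*

$$\rho\ge1+\frac c{(\ln N)^2}.$$

*The rules may depend on $N$.*

*Proof.* Let $\theta:=c_0/\ln N\le1/6$, with $c_0$ chosen below, and let $w:=\theta h$. By Lemma 1, it suffices to show $\delta>\theta/10$. Define

$$p(t):=\sum_i\mathbb P(\tau_i\le t),\qquad f(x):=\sum_i\mathbb P_x(\tau_i\le2w)\in[0,N],$$

where the error starts at $x$ under $\mathbb P_x$. For static rules, the Markov property gives

$$\mathbb E[f(e(s))]\le p(s+2w)\le p(s)+\mathbb E[f(e(s))],\qquad s\ge0. \tag{7}$$

Set $s:=h-w$ and $s':=h-3w$. We have $\det\Sigma(s')\le\det\Sigma(s)$, and Fact 3 gives $\Sigma(s')^{-1}\preceq(1+C\theta)\Sigma(s)^{-1}$. The density of $e(s)$ divided by that of $e(s')$ is thus at most $\exp\big(C\theta\,x^\top\Sigma(s)^{-1}x/2\big)$.

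Choose $C'$ such that $\mathbb P(\chi_n^2>C'\ln N)\le1/(10N)$ for all $N\ge2$. Then choose $c_0$ so small that $\exp(CC'c_0/2)\le2$. Splitting the expectation at $x^\top\Sigma(s)^{-1}x=C'\ln N$ gives

$$\mathbb E[f(e(s))]\le2\,\mathbb E[f(e(s'))]+0.1 .$$

Applying (7) at $s$ and at $s'$, we obtain

$$p(h+w)\le3\,p(h-w)+0.1. \tag{8}$$

Suppose $\delta\le\theta/10$. Markov's inequality gives $P(h-w)\ge0.9$ and $P(h+w)\le0.1$. Since $1-p\le P\le\mathrm e^{-p}$, it follows that $p(h-w)\le0.11$ and $p(h+w)\ge0.9$. This contradicts (8). ∎

### C. Event-Triggered Control with Dwell Time

We now design a rule under which an agent's error variance, given its silence, never exceeds the value at the dwell time.

Fix $t_0>0$ and let $X:=|e(t_0)|^2$. For $z>0$ and $t\ge t_0$, put $\Sigma_z:=\mathbb E[e(t_0)e(t_0)^\top\mid X\le z]$ and

$$\psi(t,z):=\mathbb E\big[|e(t)|^2\mid X\le z\big]=\operatorname{tr}\big(\mathrm e^{A(t-t_0)}\Sigma_z\mathrm e^{A^\top(t-t_0)}\big)+q(t-t_0).$$

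The *timer rule* is

$$\tau:=f(X),\qquad f(z):=\inf\{t\ge t_0:\psi(t,z)\ge q(t_0)\}. \tag{9}$$

Each agent reads its error once, at time $t_0$, and sets a timer. Since $\psi(t_0,z)<q(t_0)<\psi(2t_0,z)$, all inter-event times lie in $(t_0,2t_0)$.

For the scalar integrator, let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then (9) reads

$$\tau=t_0\Big(1+\frac{2\zeta\varphi(\zeta)}{2\Phi(\zeta)-1}\Big),\qquad\zeta:=\frac{|e(t_0)|}{\sqrt{t_0}} .$$

The gain will be expressed through the constant

$$\kappa:=\frac{2\lambda(t_0)^2}{q'(t_0)R(t_0)},$$

which equals $4$ for the scalar integrator.

**Theorem 3.** *Let all agents use the rule (9). Its dwell time is $t_0$. For every $N\ge2$ and every connected graph,*

$$\rho_N\le1-\frac1{R(h_N)}\int_{t_0}^{h_N}\big(q(t)-q(t_0)\big)\mathrm dt<1. \tag{10}$$

*Moreover, $\liminf_{N\to\infty}(1-\rho_N)/\eta_N^2\ge\kappa$.*

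*Proof.* We first show that $f$ is nonincreasing. Let $y_1,\dots,y_n$ be the coordinates of $e(t_0)$ in an orthonormal eigenbasis of $\Sigma(t_0)$. In this basis, $\Sigma_z$ is diagonal with entries $\mathbb E[y_j^2\mid X\le z]$.

Conditioning on $X\le z$ reweights the law of $y_j^2$ by $r\mapsto F(z-r)$, where $F$ is the distribution function of $X-y_j^2$. Marginals of log-concave functions are log-concave [16], so $F$ is log-concave. The reweighted laws therefore increase with $z$ in likelihood ratio order. Hence $\Sigma_z$ and $\psi(t,z)$ are nondecreasing in $z$, and $f$ is nonincreasing.

Let $t\ge t_0$ and $S(t)>0$. Up to a null set, $\{\tau>t\}=\{X\le z_t\}$ for some $z_t\in(0,\infty]$. For $z<z_t$, we have $f(z)>t$ and thus $\psi(t,z)<q(t_0)$. Letting $z\uparrow z_t$ gives $V(t)\le q(t_0)$. Consequently,

$$W\le R(t_0)+q(t_0)(h_N-t_0). \tag{11}$$

As $h_N>t_0$ and $q$ is strictly increasing, Fact 1 yields (10).

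For the asymptotics, let $p(z):=\mathbb P(X>z)$ and

$$\Delta(z):=q(t_0)-\psi(t_0,z)=\frac{\mathbb E[(X-q(t_0))\mathbf 1_{X>z}]}{1-p(z)} .$$

As $(t,z)\to(t_0,\infty)$, we have $\Delta(z)\to0$ and $\partial_t\psi(t,z)\to q'(t_0)$. Hence $f(z)-t_0\sim\Delta(z)/q'(t_0)$. In particular, $\tau_{\min}=t_0$ and $h_N\to t_0$.

For large $z$, we have $\Delta(z)\ge(z-q(t_0))\,p(z)$. Since $X$ dominates the square of a centered Gaussian with variance $\lambda(t_0)$, we also have $z\ge(2-o(1))\lambda(t_0)\ln(1/p(z))$. Therefore,

$$f(z)-t_0\ge\Big(\frac{2\lambda(t_0)}{q'(t_0)}-o(1)\Big)\,p(z)\ln\frac1{p(z)} .$$

Now $T=f(\max_iX_i)$, and $U:=p(\max_iX_i)$ is the minimum of $N$ independent uniform variables. Thus $U\ln(1/U)/\eta_N$ converges in distribution to a standard exponential variable. Fatou's lemma gives

$$\liminf_{N\to\infty}\frac{h_N-t_0}{\eta_N}\ge\frac{2\lambda(t_0)}{q'(t_0)} .$$

The integral in (10) is asymptotic to $q'(t_0)(h_N-t_0)^2/2$, which completes the proof. ∎

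The timer rule uses one measurement per cycle and no knowledge of the network. We show next that continuous monitoring and knowledge of $N$ add nothing to leading order.

**Theorem 4.** *For each $N$, take any balanced scheme, and suppose that $h\to t_0>0$ as $N\to\infty$. Then*

$$\limsup_{N\to\infty}\frac{1-\rho}{\eta_N^2}\le\kappa .$$

*Proof.* Fix $\varepsilon>0$, and put $\ell:=(2+\varepsilon)\lambda(t_0)$ and $q_1:=q'(t_0)$. In the notation of the proof of Lemma 1, define

$$g_N(s):=\frac{D(t)-|q(t)-q(h)|\,m(t)}{\eta_N},\qquad t=h+\eta_Ns,$$

for $t\in[0,2h]$, and set $g_N(s):=0$ otherwise. By (1) and (2),

$$\frac{R(h)-W}{\eta_N^2}\le\int_{\mathbb R}g_N(s)\,\mathrm ds+o(1).$$

By (4), $g_N(s)\le C\min\{1,|s|^{-3}\}$. By (3), for each fixed $s$,

$$\limsup_{N\to\infty}g_N(s)\le g(s):=\max_{0\le y\le1}\big[\ell\,y\ln(1/y)-q_1sy\big]+q_1\min(s,0).$$

Write $u=q_1s/\ell$. For $u<-1$, the maximizer is $y=1$ and $g=0$. For $u\ge-1$, it is $y=\mathrm e^{-1-u}$ and $g=\ell\,(\mathrm e^{-1-u}+\min(u,0))$. Thus $\int g\,\mathrm ds=\ell^2/(2q_1)$.

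The reverse Fatou lemma and Fact 1 bound the limit superior in the theorem by $\ell^2/(2q_1R(t_0))$. It remains to let $\varepsilon\to0$. ∎

Theorems 3 and 4 combine as follows.

**Corollary 1.** *The timer rule satisfies*

$$\rho_N=1-(\kappa+o(1))\Big(\frac{\ln N}N\Big)^2 .$$

*Its gain over TTC is asymptotically equal to the supremum of the gains of all balanced schemes with the same $N$ and the same average rate.*

### D. Single-Integrator Agents

In this subsection, $n=1$, $A=0$, and $B=1$, so that $e=v$. A *threshold rule* has the form $\inf\{t>0:|v(t)|\ge b(t)\}$ with a lower semicontinuous function $b$ taking values in $[0,\infty]$. All survival functions satisfy $S(0)=1$.

Let $\varphi_s$ be the $\mathcal N(0,s)$ density. For $x,r>0$, set

$$k_s(x,r):=\varphi_s(x-r)-\varphi_s(x+r),\qquad K_sF(x):=\int_0^\infty k_s(x,r)F(r)\,\mathrm dr .$$

Given a survival function $S$ and a partition $0=s_0<\dots<s_l=t$, define

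$$F_0\equiv1,\qquad F_j:=\min\big\{S(s_j),\,K_{s_j-s_{j-1}}F_{j-1}\big\}. \tag{12}$$

Since $(K_s)$ is an order-preserving semigroup, refining the partition can only lower $F_l$. Let $F_S(t,x)$ be the infimum of $F_l(x)$ over all partitions. For $S(t)>0$, put

$$V_S(t):=\int_0^\infty2x\Big(1-\frac{F_S(t,x)}{S(t)}\Big)\mathrm dx .$$

**Fact 4.** *The function $F_S(t,\cdot)$ is nondecreasing with limit $S(t)$. Every local rule with survival function $S$ satisfies $V\ge V_S$. There is a threshold rule $\tau^S$ with survival function $S$ for which $V=V_S$ almost everywhere on $\{S>0\}$.*

*Proof.* See Appendix C. ∎

The following inequality compares different survival functions.

**Lemma 2.** *Let $S,S_1,\dots,S_k$ be survival functions that are positive at $t$, and let $\theta_i>0$ sum to one. Suppose that*

$$\frac{S(s)}{S(t)}\ge\prod_i\Big(\frac{S_i(s)}{S_i(t)}\Big)^{\theta_i}\qquad\text{for all }s\in[0,t].$$

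*Then $V_S(t)\le\sum_i\theta_iV_{S_i}(t)$.*

*Proof.* Write $k_s(x,r)=\varphi_s(x-r)(1-\mathrm e^{-2xr/s})$. The map $\omega\mapsto\ln(1-\exp(-2\mathrm e^\omega/s))$ has derivative $u/(\mathrm e^u-1)$ with $u=2\mathrm e^\omega/s$. It is therefore increasing and concave. Composing it with the concave function $\omega=\ln x+\ln r$ shows that $k_s$ is jointly log-concave on $(0,\infty)^2$.

Consider the following property of nonnegative functions $G,G_1,\dots,G_k$:

$$G\Big(\sum_i\theta_ix_i\Big)\ge\prod_iG_i(x_i)^{\theta_i}\qquad\text{for all }x_1,\dots,x_k>0. \tag{13}$$

The Prékopa–Leindler inequality [16] states that (13) implies $\int G\ge\prod_i(\int G_i)^{\theta_i}$. By log-concavity, we may apply it to $r\mapsto k_s(\sum_i\theta_ix_i,r)G(r)$ and $r\mapsto k_s(x_i,r)G_i(r)$. This shows that (13) is preserved when $K_s$ acts on all functions. It is also preserved when $G$ and $G_i$ are truncated at levels $c$ and $c_i$ with $c\ge\prod_ic_i^{\theta_i}$.

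Run (12) for $S$ and each $S_i$ on the same partition, and divide the iterates by $S(t)$ and $S_i(t)$, respectively. By hypothesis, (13) holds initially and every truncation is of the above kind. Hence it holds at the end. Taking infima, it holds for $G=F_S(t,\cdot)/S(t)$ and $G_i=F_{S_i}(t,\cdot)/S_i(t)$.

If $G_i(x_i)\ge u$ for all $i$, then $G(\sum_i\theta_ix_i)\ge u$. The quantile functions therefore satisfy $G^{-1}\le\sum_i\theta_iG_i^{-1}$. Since $V_S(t)=\int_0^1G^{-1}(u)^2\,\mathrm du$, Jensen's inequality finishes the proof. ∎

**Theorem 5.** *Consider scalar integrators on a regular graph with $N\ge2$. For every scheme, there is a common threshold rule with the same law of $T$ and no larger cost. Moreover, the least value of $W$ for a given survival function $P$ of $T$ is*

$$\int_0^\infty P(t)\,V_{P^{1/N}}(t)\,\mathrm dt,$$

*and this functional is convex in $P$.*

*Proof.* Let $S:=P^{1/N}=\prod_iS_i^{1/N}$. The common rule $\tau^S$ reproduces $P$. Lemma 2 with $\theta_i=1/N$ and Fact 4 give

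$$V_S\le\frac1N\sum_iV_{S_i}\le\bar V .$$

Together with Fact 1, this proves the first claim and the formula.

For convexity, let $P=a_1P_1+a_2P_2$ be a convex combination, and fix $t$ with $P(t)>0$. Put $\theta_i:=a_iP_i(t)/P(t)$, omitting any index with $\theta_i=0$. For $s\le t$,

$$\frac{P(s)}{P(t)}\ge\sum_i\theta_i\frac{P_i(s)}{P_i(t)}\ge\prod_i\Big(\frac{P_i(s)}{P_i(t)}\Big)^{\theta_i}.$$

Taking $N$-th roots and applying Lemma 2 gives $P(t)V_{P^{1/N}}(t)\le\sum_ia_iP_i(t)V_{P_i^{1/N}}(t)$. Integration over $t$ yields the claim. ∎

Let $\rho_N^*$ be the infimum of $\rho$ over all schemes on a regular graph with $N$ nodes. By Theorem 5 and Fact 1, it does not depend on which regular graph is chosen. By Brownian scaling, it does not change if $h$ is prescribed.

**Theorem 6.** *For scalar integrators, there is one threshold rule with a positive dwell time such that, with $\alpha:=\pi^2/8-1$ and for every $N\ge2$,*

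$$\frac N{N+2}\le\rho_N^*\le\rho_N\le1-\frac1{(1+\alpha N)^2}. \tag{14}$$

*This rule satisfies $\rho_N\le1.103\,\rho_N^*$ for every $N\ge2$, and $1-\rho_N\sim1-\rho_N^*\sim4\eta_N^2$.*

*Proof.* Call $S$ *capped* if $S=1$ on $[0,1]$ and $V_S(t)\le1$ whenever $S(t)>0$. The survival function $S^{(1)}$ of the timer rule with $t_0=1$ is capped, by Fact 4 and the proof of Theorem 3. Appendix D shows that $S^{(2)}(t):=\mathrm e^{-\alpha(t-1)_+}$ is capped as well.

Let $S:=\max\{S^{(1)},S^{(2)}\}$. The recursion (12) is monotone in $S$, so $F_S\ge F_{S^{(j)}}$ for both $j$. Choosing $j$ with $S(t)=S^{(j)}(t)$ gives $V_S(t)\le V_{S^{(j)}}(t)\le1$. Hence $S$ is capped.

We use the rule $\tau^S$, whose dwell time is $1$. It satisfies (11), so

$$\rho_N\le1-(1-1/h_N)^2 .$$

The right side decreases in $h_N=\int_0^\infty S^N\mathrm dt$. From $S\ge S^{(2)}$, we get $h_N\ge1+1/(\alpha N)$ and thus the upper bound in (14). From $S\ge S^{(1)}$ and the proof of Theorem 3, we get $h_N\ge1+(2-o(1))\eta_N$. Hence $1-\rho_N\ge(4-o(1))\eta_N^2$. Theorem 4 with $h=1$ provides the matching upper bound on $1-\rho_N^*$.

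For the lower bound in (14), Theorem 5 lets us restrict attention to common threshold rules. For these, $NW=\mathbb E\int_0^T|\mathbf v|^2\mathrm dt$ with $\mathbf v=(v_1,\dots,v_N)$. We use the standard argument for multidimensional sampling, cf. [17]. For $T_M:=\min(T,M)$, Itô's formula and Jensen's inequality give

$$(2N+4)\,\mathbb E\int_0^{T_M}|\mathbf v|^2\mathrm dt=\mathbb E|\mathbf v(T_M)|^4\ge\big(N\,\mathbb E[T_M]\big)^2 .$$

Letting $M\to\infty$ yields $\rho\ge N/(N+2)$.

Finally, with $y:=1+\alpha N$, the quotient of the outer terms in (14) is

$$1+\frac{2\alpha}y-\frac{1-2\alpha}{y^2}\le1+\frac{\alpha^2}{1-2\alpha}<1.103 .\qquad∎$$

## IV. Numerical Example

The table evaluates (14) at some of the network sizes simulated in [3]. The entries are proven bounds, rounded outward.

| $N$ | 2 | 12 | 22 | 42 | 72 |
|---|---|---|---|---|---|
| Lower bound on $\rho_N^*$ | 0.500 | 0.857 | 0.916 | 0.954 | 0.972 |
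| Upper bound on $\rho_N$ for the rule of Theorem 6 | 0.536 | 0.931 | 0.974 | 0.992 | 0.997 |

The same rule saves at least $46\%$ of the TTC cost for two agents and stays below that cost at every size. In contrast, the simulations in [3] show level triggering falling behind TTC at a two-digit number of agents.

## V. Conclusion

For linear agents with network-wide resets, a common size-independent rule can stay consistent in all large networks only if it has a dwell time. Conversely, every dwell time admits a timer rule that beats TTC on all networks and is asymptotically optimal among balanced schemes. For scalar integrators on regular graphs, individual rules bring no benefit, and a size-independent rule costs at most $10.3\%$ more than the optimum.

The attainable gain over TTC is only of order $(\ln N/N)^2$. In large networks, the main value of a well-designed trigger is therefore that it avoids the loss of static rules, which is at least of order $(\ln N)^{-2}$.

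Our lower bounds do not cover individual rules on irregular graphs or rules that learn the network size across events. Delays, packet loss, and events that reset only part of the network are also outside the model.

## Appendix

### A. Proof of Fact 2

(i) Let $a':=\ln(S(t-s)/S(t))$. Conditionally on $\tau>t-s$, the vector $e(t)-\mu(t)$ is the sum of an $\mathcal N(0,\Sigma(s))$ vector $w$ and an independent vector. For $\theta>0$ and every fixed $y$, Gaussian integration and $\ln(1+u)\ge u-u^2/2$ give

$$\mathbb E\big[\mathrm e^{-\theta|w+y|^2}\big]\le\det\big(I+2\theta\Sigma(s)\big)^{-1/2}\le\mathrm e^{-\theta q(s)+\theta^2q(s)^2}.$$

Conditioning further on $\tau>t$ increases the expectation of a nonnegative variable by a factor of at most $\mathrm e^{a'}$. With Jensen's inequality,

$$\mathrm e^{-\theta V(t)}\le\mathbb E\big[\mathrm e^{-\theta|e(t)-\mu(t)|^2}\mid\tau>t\big]\le\mathrm e^{a'-\theta q(s)+\theta^2q(s)^2}.$$

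Thus $V(t)\ge q(s)-\theta q(s)^2-a'/\theta$. Optimizing over $\theta$ gives (i).

(ii) We drop the argument $t$. Let $p:=1-S\le a$, $Y:=|e(t)|^2$, and $\Gamma:=\mathbb E[Y\mathbf 1_{\tau\le t}]$. Since $e(t)$ is centered, the Cauchy–Schwarz inequality gives $S^2|\mu|^2\le p\Gamma$. Therefore,

$$V\ge\frac{q-\Gamma}S-\frac{p\Gamma}{S^2}\ge q-\frac\Gamma{S^2}.$$

Put $c:=2+\varepsilon/2$ and $y:=c\lambda\ln(1/\beta)$. Using $u_+\le\mathrm e^u$,

$$\Gamma\le py+\mathbb E[(Y-y)_+]\le py+c\lambda\beta\,\mathbb E\big[\mathrm e^{Y/(c\lambda)}\big]\le py+c\lambda\beta\,(1-2/c)^{-n/2}.$$

Choose $p_0>0$ with $c/(1-p_0)^2\le2+\varepsilon$. For $p\le p_0$, the last two displays imply the claim. For $p>p_0$, it follows from $q-V\le n\lambda\le n\lambda a/p_0$. ∎

### B. Proof of Fact 3

Fix $y\in\mathbb R^n$ and $t\in[0,\bar h]$. Each component $z$ of $u\mapsto B^\top\mathrm e^{A^\top tu}y$ solves the scalar linear differential equation of order $n$ whose characteristic polynomial is that of $tA$.

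For nonzero solutions of this equation, the quotient $z(1)^2/\int_0^1z^2\,\mathrm du$ depends continuously on $t$ and on the initial data. It is invariant under scaling of the initial data. By compactness, it is bounded by some $C$.

Summing over the components gives $t\,y^\top\Sigma'(t)y\le C\,y^\top\Sigma(t)y$. Hence $t^{-C}\Sigma(t)$ is nonincreasing on $(0,\bar h]$. ∎

### C. Proof of Fact 4

We have $\mathbb P(|y+v(s)|\le x)=\int_{|y|}^\infty k_s(x,r)\,\mathrm dr$. Consequently, if $F(x)$ is the mass that a finite measure assigns to $[a-x,a+x]$, then its convolution with $\varphi_s$ assigns the mass $K_sF(x)$ to this interval. In particular, all iterates in (12) are nondecreasing.

For any local rule with survival function $S$ and any $a\in\mathbb R$, induction along a partition now gives

$$\mathbb P(|v(t)-a|\le x,\ \tau>t)\le F_S(t,x). \tag{15}$$

Taking $a=\mu(t)$ proves $V\ge V_S$. Taking $\tau$ independent of $v$ shows that $F_S(t,x)\to S(t)$ as $x\to\infty$.

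For attainment, we use Anulova's theorem [12]; see also [13, Theorem 5.1 and the remark following it]. It states that every $S$ is the survival function of a threshold rule $\tau^S$. Moreover, $\tau^S$ is the almost sure limit of rules $\tau^{(k)}$ that test $|v|$ only on a discrete time grid, with thresholds chosen to reproduce $S$ on that grid.

For $\tau^{(k)}$ and $a=0$, the left side of (15) obeys (12) exactly at the grid times and evolves by $K_s$ in between. It is therefore at least $F_S(t,x)$. At every continuity point $t$ of $S$, we may pass to the limit. Thus $\tau^S$ gives equality in (15) with $a=0$ at these times. Its conditional mean is zero by symmetry, so $V=V_S$ there. ∎

### D. Proof that $S^{(2)}$ Is Capped

Let $b:=\pi/\sqrt{\pi^2-8}$, so that $\pi^2/(8b^2)=\alpha$. The density $g(x):=\frac\pi{4b}\cos\frac{\pi x}{2b}$ on $[-b,b]$ has variance $b^2(1-8/\pi^2)=1$. Put $G_*(x):=\int_{-x}^xg$. A Brownian motion started from $g$ and killed at $\pm b$ has sub-density $\mathrm e^{-\alpha s}g$ at time $s$. Hence

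$$\mathrm e^{\alpha s}K_sG_*\ge G_*. \tag{16}$$

For bounded functions, write $F\trianglerighteq G$ if $\int_0^yx\,(F-G)\,\mathrm dx\ge0$ for all $y>0$. We need three observations.

*1) $K_s$ preserves $\trianglerighteq$.* For bounded $w$,

$$\int_0^yx\,K_sw(x)\,\mathrm dx=\int_0^\infty r\,w(r)\gamma(r)\,\mathrm dr,\qquad\gamma(r):=\int_0^y\frac xr\,k_s(x,r)\,\mathrm dx .$$

Here, $\gamma(r)$ is the probability that a three-dimensional Brownian motion started at distance $r$ from the origin has norm at most $y$ at time $s$. It is nonincreasing in $r$ and has Gaussian decay. It is thus a positive mixture of indicators of intervals $(0,y']$, which proves the claim.

*2) If $F$ is nondecreasing and $F\trianglerighteq G_*$, then $\min(1,F)\trianglerighteq G_*$.* The defining integrals are unchanged until $F$ reaches one. From there on, the integrand is $x(1-G_*)\ge0$.

*3) We have $2\Phi-1\trianglerighteq G_*$.* Let $w:=2\Phi-1-G_*$. Then $w(0)=w(\infty)=0$, and $\int_0^\infty xw\,\mathrm dx=0$ because the variances agree.

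The Taylor coefficients of $-\ln\cos$ are nonnegative, so $\ln(\varphi/g)$ is a convex function of $x^2$ on $[0,b)$. The set where $w'=2(\varphi-g)$ is negative is therefore an interval. It follows that $w$ is first nonnegative and then nonpositive. This gives $\int_0^yxw\,\mathrm dx\ge0$ for all $y$.

Now let $S=S^{(2)}$. For $t\le1$, we have $V_S(t)=t$. For $t>1$, it suffices to use partitions containing the point $1$. The normalized iterates $G_j:=F_j/S(s_j)$ equal $2\Phi-1$ at that point. Afterwards, they obey

$$G_j=\min\big\{1,\ \mathrm e^{\alpha(s_j-s_{j-1})}K_{s_j-s_{j-1}}G_{j-1}\big\}.$$

By (16) and the three observations, all these iterates satisfy $G_j\trianglerighteq G_*$.

Choose a refining sequence of partitions along which the last iterate converges to $G:=F_S(t,\cdot)/S(t)$ at all rational points. By monotonicity, it converges almost everywhere, so $G\trianglerighteq G_*$. Therefore,

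$$V_S(t)=\int_0^\infty2x\,(1-G)\,\mathrm dx\le\int_0^\infty2x\,(1-G_*)\,\mathrm dx=1 .\qquad∎$$
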